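\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}

\title{A short convergence proof for operator splitting on the homogeneous embedding of a monotone LCP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of O'Donoghue's convergence result for Douglas-Rachford splitting on the homogeneous embedding of a monotone linear complementarity problem, the method behind the solver SCS v3.0. A slack variable merges the two pieces of the embedding operator into one system. Monotonicity then follows from the Cauchy-Schwarz inequality, and the sign of a quadratic at one point gives both maximality and the resolvent. Each iteration averages the current point with its image under a map that preserves norms and never decreases inner products. This yields convergence, the rate, and the bound away from zero. An example shows that the inconclusive case left open by the result can occur even when a solution or a certificate of infeasibility exists.
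\end{abstract}

\section{Introduction}
A linear complementarity problem (LCP) asks for a vector in a convex cone whose image under an affine map is orthogonal to it and lies in the dual cone. Monotone LCPs include the optimality conditions of convex quadratic cone programs (QCPs). O'Donoghue \cite{od} solves them by running Douglas-Rachford (DR) splitting \cite{lm} on an extension of the homogeneous embedding of Andersen and Ye \cite{ay}. He shows that the extended operator is maximal monotone and has an explicit resolvent, and that the iterates converge to a solution of the embedding. From a suitable starting point the limit is nonzero whenever the LCP has a solution or a certificate of infeasibility. In this paper we give a shorter proof of this result, stated below as Theorem~\ref{t-main}, for every monotone matrix and every closed convex cone.

The operator in \cite{od} is a union of two pieces, and its monotonicity is checked there in three cases. Maximality is proved by invoking a general extension theorem \cite[Thm.~21.9]{bc} and then identifying the extension, first in the interior of its domain and then on the boundary. The resolvent is calculated afterwards. Convergence and its rate are taken from the general theory of DR splitting, and a separate scaling argument, adapted from \cite{ocpb}, keeps the iterates away from zero.

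The embedding has since been used in interior-point methods \cite{gc,cso}, and \cite{cso} refers to \cite{od} for maximality. The closest alternative derivation we know is that of Banjac \cite{banjac}, who embeds the problem of minimizing a sum of two convex functions and recovers the algorithm for QCPs. He also obtains a scalar equation from an orthogonality relation. His argument uses the polars and proximal operators associated with perspective functions and treats the boundary as a separate case. It cites \cite{lm} for convergence and \cite{od} for the bound away from zero.

Our proof starts from a description of the whole operator by one system, Equation~\eqref{e-graph}. This removes the case distinctions. It also lets us construct the resolvent first, so that maximality needs no extension theorem. The entire analysis of the iteration then follows from one inequality, Equation~\eqref{e-angle}. The proof is in \S\ref{s-embed} and \S\ref{s-dr}. Apart from linear algebra and compactness, the only result it takes from the literature is Moreau's decomposition.

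Several ingredients are classical. Deducing maximality from the resolvent is the easy direction of Minty's theorem \cite{minty}. Our slack variable is the one commonly used to write a quadratic-over-linear term with a rotated second-order cone. The view of DR splitting as averaged reflections comes from \cite{lm}, the compactness argument for averaged maps from Krasnosel'skii \cite{kras}, and the rate argument from He and Yuan \cite{hy} and Davis and Yin \cite{dy}. For a skew-symmetric matrix and the orthant, Broyden \cite{broyden} used the Cayley transform to turn complementarity into a norm-preserving fixed point equation. Our map $R$ is a nonlinear counterpart of that construction.

\section{Preliminaries on operators and cones}
We identify an operator $F$ on $\reals^n$ with its graph, and $\|\cdot\|$ is the Euclidean norm. The operator is \emph{monotone} if $(u-u')^\top(v-v')\ge0$ for all $(u,v),(u',v')\in F$. It is \emph{maximal} monotone if, in addition, no pair can be added to it without losing this property.

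\begin{lemma}\label{l-minty}
Suppose $F$ is monotone and every $w\in\reals^n$ equals $u+v$ for some $(u,v)\in F$. Then this pair is unique and $F$ is maximal monotone.
\end{lemma}
\begin{proof}
Suppose $F\cup\{(u',v')\}$ is monotone, and take any $(u,v)\in F$ with $u+v=u'+v'$. Then $0\le(u-u')^\top(v-v')=-\|u-u'\|^2$, so the two pairs coincide. This proves both claims.
\end{proof}

The map $w\mapsto u$ is the \emph{resolvent} $(I+F)^{-1}$.

Let $\Cc$ be a nonempty closed convex cone, with dual cone $\Cc^*$ and Euclidean projection $\Pi_\Cc$. A pair $(u,v)$ is \emph{complementary} for $\Cc$ if $\Cc\ni u\perp v\in\Cc^*$. Moreau's decomposition \cite{moreau} states that every vector $x$ equals $u-v$ for exactly one complementary pair, and that $u=\Pi_\Cc(x)$.

\section{The linear complementarity problem}
Fix a nonempty closed convex cone $\Cc\subseteq\reals^d$, a vector $q\in\reals^d$, and a matrix $M\in\reals^{d\times d}$ with $M+M^\top\succeq0$. A \emph{solution} of LCP$(M,q,\Cc)$ is a vector $z$ with
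\[
\Cc\ni z\perp Mz+q\in\Cc^*,
\]
and a \emph{certificate} of infeasibility is a vector $\lambda$ with
\[
\Cc\ni\lambda\perp M\lambda\in\Cc^*,\qquad q^\top\lambda<0.
\]
The Cauchy-Schwarz inequality for $M+M^\top$ reads
\begin{equation}\label{e-cs}
|z^\top(M+M^\top)z'|\le2\sqrt{(z^\top Mz)(z'^\top Mz')}.
\end{equation}
In particular $z^\top Mz=0$ implies $(M+M^\top)z=0$.

\subsection{Quadratic cone programs}
Consider minimizing $(1/2)x^\top Px+c^\top x$ subject to $b-Ax\in\Kc$, where $P=P^\top\succeq0$ and $\Kc$ is a nonempty closed convex cone. Its KKT conditions form the LCP with
\[
z=\begin{bmatrix}x\\y\end{bmatrix},\qquad
M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\qquad
q=\begin{bmatrix}c\\b\end{bmatrix},\qquad
\Cc=\reals^n\times\Kc^*.
\]
A certificate $\lambda=(x,y)$ has $x^\top Px=\lambda^\top M\lambda=0$. Hence $Px=0$, $A^\top y=0$, $-Ax\in\Kc$ and $y\in\Kc^*$. Moreover $b^\top y<0$ or $c^\top x<0$, so $y$ certifies primal infeasibility or $x$ certifies dual infeasibility.

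\subsection{Strong infeasibility}
The LCP is \emph{strongly infeasible} if the set of complementary pairs for $\Cc$ is at positive distance from the set $\{(z,Mz+q)\mid z\in\reals^d\}$. The next statement is \cite[Lem.~4.2]{od}. It explains what a certificate proves, and the convergence proof does not depend on it. Since the complementary pairs need not form a convex set, we use Tikhonov regularization in place of a separation theorem.

\begin{lemma}\label{l-strong}
The LCP is strongly infeasible if and only if it has a certificate.
\end{lemma}
\begin{proof}
If $\lambda$ is a certificate, the linear function $(z,s)\mapsto z^\top M\lambda+s^\top\lambda$ is nonnegative on complementary pairs, and it equals $q^\top\lambda<0$ when $s=Mz+q$. So the distance is positive.

Conversely, let the distance be $\delta>0$, and for $\epsilon>0$ put $M_\epsilon=M+\epsilon I$. For small $t>0$ the map $z\mapsto\Pi_\Cc(z-t(M_\epsilon z+q))$ is a contraction, since $\|I-tM_\epsilon\|^2\le1-2t\epsilon+t^2\|M_\epsilon\|^2$. At its fixed point $z_\epsilon$ the pair $(z_\epsilon,M_\epsilon z_\epsilon+q)$ is complementary. Therefore $\epsilon\|z_\epsilon\|\ge\delta$ and $q^\top z_\epsilon\le-\epsilon\|z_\epsilon\|^2\le-\delta\|z_\epsilon\|$. Divide the pair by $\|z_\epsilon\|$, which tends to infinity as $\epsilon\to0$. Along a subsequence we obtain a complementary pair $(\lambda,M\lambda)$ with $q^\top\lambda\le-\delta$.
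\end{proof}

\section{The homogeneous embedding}\label{s-embed}
Throughout we write $u=(z,\tau)$ and $v=(s,\kappa)$ for vectors in $\reals^d\times\reals$, and we put $e=(0,1)$. The embedding operator of \cite{od} is $\Qc=\Fc\cup\Ic$, where
\begin{align*}
\Fc(z,\tau)&=(Mz+q\tau,\ -z^\top Mz/\tau-q^\top z)&&\text{for }\tau>0,\\
\Ic(z,0)&=\{(Mz,\kappa)\mid\kappa\le-q^\top z\}&&\text{for }z^\top Mz=0.
\end{align*}
Introduce the slack variable $\sigma=-\kappa-q^\top z$. Then $(u,v)\in\Qc$ if and only if
\begin{equation}\label{e-graph}
s=Mz+q\tau,\qquad\tau\ge0,\qquad\sigma\ge0,\qquad\tau\sigma=z^\top Mz.
\end{equation}
Indeed, this system is the definition of $\Fc$ when $\tau>0$ and of $\Ic$ when $\tau=0$. Its first equation alone gives
\begin{equation}\label{e-orth}
u^\top v=z^\top Mz-\tau\sigma,
\end{equation}
so its last equation says that $u\perp v$.

\subsection{Maximal monotonicity and the resolvent of $\Qc$}

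\begin{lemma}\label{l-mono}
If $(u,v),(u',v')\in\Qc$ then $u^\top v=0$ and $u^\top v'+u'^\top v\le0$. In particular $\Qc$ is monotone.
\end{lemma}
\begin{proof}
We have just seen that $u^\top v=0$. In the cross terms $q$ cancels, and \eqref{e-cs} gives
\[
u^\top v'+u'^\top v=z^\top(M+M^\top)z'-\tau\sigma'-\tau'\sigma
\le2\sqrt{\tau\sigma\tau'\sigma'}-\tau\sigma'-\tau'\sigma\le0.\qedhere
\]
\end{proof}

The matrix $I+M$ is invertible, because $z^\top(I+M)z\ge\|z\|^2$.

\begin{lemma}\label{l-res}
The operator $\Qc$ is maximal monotone. Given $w=(\mu,\eta)$, let $p=(I+M)^{-1}\mu$ and $r=(I+M)^{-1}q$. Then $(I+\Qc)^{-1}w=(p-r\tau,\tau)$, where $\tau$ is the larger root of
\begin{equation}\label{e-quad}
\phi(\tau)=(1+r^\top r)\tau^2+(r^\top\mu-2r^\top p-\eta)\tau+p^\top(p-\mu).
\end{equation}
\end{lemma}
\begin{proof}
For $\tau\in\reals$ set $u=(p-r\tau,\tau)$ and $v=w-u$. Then $s=Mz+q\tau$, and by \eqref{e-orth}
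\[
\tau\sigma-z^\top Mz=u^\top(u-w)=\phi(\tau).
\]
The slack $\sigma=(1+q^\top r)\tau-\eta-q^\top p$ has positive slope in $\tau$, since $q^\top r=r^\top(I+M)r\ge0$. So the two inequalities in \eqref{e-graph} hold exactly on a half-line $\tau\ge\tau_0$. At its endpoint $\tau\sigma=0$, and hence $\phi(\tau_0)\le0$. As $\phi$ has positive leading coefficient, its roots are real and the larger one lies on this half-line. At that root all of \eqref{e-graph} holds, so $(u,v)\in\Qc$. Now apply Lemma~\ref{l-minty}.
\end{proof}

Although we shall not use it, the uniqueness of the extension noted in \cite[\S4.5]{od} also follows. Suppose $\Fc\cup\{(u',v')\}$ is monotone and $\tau'\ge0$. For $(u,v)\in\Ic$ we have $\Fc(u+\epsilon e)\to v+\sigma e$ as $\epsilon\downarrow0$, so $(u-u')^\top(v-v')\ge\sigma\tau'\ge0$. Maximality gives $(u',v')\in\Qc$. Thus $\Qc$ is the only maximal monotone extension of $\Fc$ with domain in $\reals^d\times\reals_+$.

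\subsection{Solutions of the embedding}
Let $\Sc$ be the set of complementary pairs for $\Cc_+=\Cc\times\reals_+$. The embedded problem is to find a pair in $\Qc\cap\Sc$. By \eqref{e-graph}, a solution $\bar z$ and a certificate $\lambda$ give such pairs, namely
\begin{equation}\label{e-lift}
\big((\bar z,1),\,(M\bar z+q,0)\big)\qquad\text{and}\qquad\big((\lambda,0),\,(M\lambda,-q^\top\lambda)\big)
\end{equation}
respectively. In both cases $\tau+\kappa>0$. The next lemma goes in the other direction.

\begin{lemma}\label{l-decode}
Let $(u,v)\in\Qc\cap\Sc$ be nonzero. Then $u\ne0$ and $\tau\kappa=0$. If $\tau>0$ then $z/\tau$ is a solution of the LCP, and if $\kappa>0$ then $z$ is a certificate. If the solution set of the LCP is nonempty and bounded, then $\tau>0$.
\end{lemma}
\begin{proof}
We have $s=Mz+q\tau$ and $0\le\kappa\le-q^\top z$, so $u=0$ would force $v=0$. The nonnegative numbers $z^\top s$ and $\tau\kappa$ sum to zero, so both vanish. This gives the claims for $\tau>0$ and $\kappa>0$.

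Now let $\tau=0$, so that $z\ne0$ and $z^\top Mz=0$, and let $\bar z$ be a solution. For $t\ge0$ the vectors $\bar z+tz\in\Cc$ and $M(\bar z+tz)+q\in\Cc^*$ have inner product $tq^\top z\le0$, so they are complementary. The solution set is therefore unbounded.
\end{proof}

\section{Douglas-Rachford splitting for the embedding}\label{s-dr}
The algorithm of \cite{od} starts from $w^0\in\reals^{d+1}$ and repeats
\begin{equation}\label{e-dr}
\begin{aligned}
\tilde u^{k+1}&=(I+\Qc)^{-1}w^k,\\
u^{k+1}&=\Pi_{\Cc_+}(2\tilde u^{k+1}-w^k),\\
w^{k+1}&=w^k+u^{k+1}-\tilde u^{k+1},
\end{aligned}
\end{equation}
with the first step evaluated as in Lemma~\ref{l-res}. Its dual iterate is $v^{k+1}=u^{k+1}+w^k-2\tilde u^{k+1}$.

\subsection{A norm-preserving map}
By Lemma~\ref{l-res} every vector is uniquely the sum of a pair in $\Qc$. By Moreau's decomposition every vector is uniquely the difference of a pair in $\Sc$. We can therefore define a map $R$ by
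\begin{equation}\label{e-R}
w=\tilde u+\tilde v,\qquad\tilde u-\tilde v=u-v,\qquad R(w)=u+v,
\end{equation}
where $(\tilde u,\tilde v)\in\Qc$ and $(u,v)\in\Sc$. Since $\tilde u-\tilde v=2\tilde u-w$, for $w=w^k$ the vectors $\tilde u,u,v$ are $\tilde u^{k+1},u^{k+1},v^{k+1}$. So \eqref{e-dr} is the iteration
\[
w^{k+1}=\big(w^k+R(w^k)\big)/2.
\]
The two pairs in \eqref{e-R} have the same difference, so $R(w)=w$ exactly when they are equal. Hence the fixed points of $R$ are the sums $u+v$ with $(u,v)\in\Qc\cap\Sc$.

\begin{lemma}\label{l-angle}
For all $w,w'\in\reals^{d+1}$,
\begin{equation}\label{e-angle}
R(w)^\top R(w')\ge w^\top w',
\end{equation}
with equality when $w=w'$. Consequently $\|R(w)-R(w')\|\le\|w-w'\|$.
\end{lemma}
\begin{proof}
The cross term $u^\top v'+u'^\top v$ is nonpositive for two pairs in $\Qc$ by Lemma~\ref{l-mono}, and nonnegative for two pairs in $\Sc$ by cone duality. In both cases it vanishes if the pairs are equal. Therefore
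\[
(\tilde u+\tilde v)^\top(\tilde u'+\tilde v')\le(\tilde u-\tilde v)^\top(\tilde u'-\tilde v')
=(u-v)^\top(u'-v')\le(u+v)^\top(u'+v'),
\]
with equality when $w=w'$. The last claim follows by expanding the squared norms.
\end{proof}

\subsection{Convergence to a nontrivial solution}
We can now state and prove the main result of \cite[\S\S4--5]{od}.

\begin{theorem}\label{t-main}
Let $M+M^\top\succeq0$, let $q\in\reals^d$, and let $\Cc$ be a nonempty closed convex cone. Then $\Qc$ is maximal monotone, with the resolvent given in Lemma~\ref{l-res}. For every $w^0$ the iteration \eqref{e-dr} has the following properties.
\begin{enumerate}
\item The pairs $(u^k,v^k)$, $k\ge1$, lie in $\Sc$ and converge to some $(u^\star,v^\star)\in\Qc\cap\Sc$. Moreover $\tilde u^k\to u^\star$, $w^k\to u^\star+v^\star$, and $\|w^{k+1}-w^k\|^2=o(1/k)$.
\item If $(\bar u,\bar v)\in\Qc\cap\Sc$ and $\bar w=\bar u+\bar v\ne0$, then $\|w^k\|\ge\bar w^\top w^0/\|\bar w\|$ for all $k$. In particular, if $w^0=e$ and the LCP has a solution or a certificate, then $u^\star\ne0$.
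\item If $\tau^\star>0$ then $z^k/\tau^k$ converges to a solution. If $\kappa^\star>0$ then $z^k$ converges to a certificate. If $w^0=e$ and the solution set is nonempty and bounded, then $\tau^\star>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The statement about $\Qc$ is Lemma~\ref{l-res}.

(1) Put $\delta_k=\|w^{k+1}-w^k\|^2$. Since $\|R(w^k)\|=\|w^k\|$, the parallelogram law gives
\[
\delta_k=\|w^k\|^2-\|w^{k+1}\|^2.
\]
So $w^k$ is bounded and $\sum_k\delta_k\le\|w^0\|^2$. The map $(I+R)/2$ is nonexpansive, so $\delta_k$ is nonincreasing, and $(k/2)\delta_k\le\sum_{j\ge\lfloor k/2\rfloor}\delta_j\to0$.

Let $w^\star$ be a cluster point of $w^k$. It is a fixed point of $R$, because $R$ is continuous and $\delta_k\to0$. Then $\|w^k-w^\star\|$ is nonincreasing, so $w^k\to w^\star$. Both pairs in \eqref{e-R} depend continuously on $w$, since the larger root of \eqref{e-quad} and the projection are continuous. At $w^\star$ the two pairs coincide, which gives the stated limits.

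(2) Since $R(\bar w)=\bar w$, inequality \eqref{e-angle} gives $\bar w^\top R(w^k)\ge\bar w^\top w^k$. Hence $\bar w^\top w^k$ is nondecreasing, and
\[
\|\bar w\|\,\|w^k\|\ge\bar w^\top w^k\ge\bar w^\top w^0.
\]
For the pairs in \eqref{e-lift} we have $\bar w^\top e>0$. So in that case $w^0=e$ gives $w^\star\ne0$, and $u^\star\ne0$ by Lemma~\ref{l-decode}.

(3) Apply Lemma~\ref{l-decode} to $(u^\star,v^\star)$, using (2) for the last claim.
\end{proof}

\section{An example of the inconclusive case}
Like the analysis in \cite{od}, which calls it pathological, Theorem~\ref{t-main} leaves open the case $\tau^\star=\kappa^\star=0$. Informal statements in the abstract and \S5.2 of \cite{od} might suggest that the algorithm avoids this case whenever a solution or a certificate exists. We show that it need not, even from $w^0=e$, so the theorem cannot be strengthened in that way. This section is not part of the proof above.

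Let $d=4$ and $a=1/\sqrt5$. For $0\le\theta\le\pi/3$ put
\begin{align*}
g(\theta)&=(1,\cos\theta,-\sin\theta,0),&f&=(\sqrt3,0,-2,a),&\bar z&=(3,3,0,-2),\\
\hat g(\theta)&=(1,-\cos\theta,\sin\theta,0),&\hat f&=(\sqrt3,0,2,5a).
\end{align*}
Let $\Cc$ be the closed convex cone generated by $f$, $\bar z$ and all the $g(\theta)$. The inner products
\[
\begin{array}{c|ccc}
&g(\theta)&f&\bar z\\\hline
\hat g(\psi)&1-\cos(\theta-\psi)&\sqrt3-2\sin\psi&3-3\cos\psi\\
\hat f&\sqrt3-2\sin\theta&0&3\sqrt3-2\sqrt5
\end{array}
\]
are nonnegative, so $(g(\theta),\hat g(\theta))$, $(f,\hat f)$ and $(\bar z,\hat g(0))$ are complementary pairs. With $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, consider the two problems
\[
\text{(A)}\quad M=\begin{bmatrix}J&0\\0&aJ\end{bmatrix},\ q=(0,0,2a,0);\qquad
\text{(B)}\quad M=\begin{bmatrix}J&0\\0&0\end{bmatrix},\ q=\tfrac12(0,0,5a,1).
\]
In (A) we have $M\bar z+q=3\hat g(0)$, so $\bar z$ is a solution. In (B) we have $M\bar z=3\hat g(0)$ and $q^\top\bar z=-1$, so $\bar z$ is a certificate.

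In both problems $M$ is skew-symmetric. Put $L=\left[\begin{smallmatrix}M&q\\-q^\top&0\end{smallmatrix}\right]$. By \eqref{e-graph}, $(\tilde u,L\tilde u)\in\Qc$ whenever $e^\top\tilde u\ge0$. So a vector $x$ equals $\tilde u-\tilde v$ in \eqref{e-R} provided that $L(w+x)=w-x$ and $e^\top(w+x)\ge0$. Let
\[
\omega(\theta)=(\cos\theta,0,0,a\sin\theta,2a\sin\theta).
\]
Substitution verifies the middle column below, with the upper sign for (A) and the lower sign for (B). The last column then follows from \eqref{e-R}.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
w&x&R(w)\\\hline
e&(0,0,-2a,-\tfrac25,\pm\tfrac15)=\big(\tfrac a2(f-\hat f),\pm\tfrac15\big)&(\sqrt3a,0,0,\tfrac35,\tfrac15)\\
\omega(\theta)&(0,\cos\theta,-\sin\theta,0,0)=\big(\tfrac12(g(\theta)-\hat g(\theta)),0\big)&\omega(0)
\end{array}
\]
From $w^0=e$ the first row gives $w^1=\sqrt3a\,\omega(\pi/3)$. The map $R$ is positively homogeneous, and $(\omega(\theta)+\omega(0))/2=\cos(\theta/2)\,\omega(\theta/2)$. So each later step halves the angle, and $w^k$ converges to a multiple of $\omega(0)$, which is nonzero by Theorem~\ref{t-main}. Its last entry is $\tau^\star+\kappa^\star=0$.

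The vector $z^\star$ is a positive multiple of $g(0)$. In (B) it is not a certificate, since $q^\top g(0)=0$. In (A) no multiple $tg(0)$ is a solution, since $g(\theta)^\top(tMg(0)+q)=t(1-\cos\theta)-2a\sin\theta$ is negative for small $\theta>0$.

\section{Conclusion}
Writing the embedding as the single system \eqref{e-graph} reduces its maximal monotonicity to the Cauchy-Schwarz inequality and one sign check. The behavior of the algorithm then follows from the fact that $R$ preserves norms and does not decrease inner products. The example shows that a nonzero limit can be inconclusive even when a solution or a certificate exists. Its cone is not polyhedral, and we make no claim about whether this can happen for linear or quadratic programs.

\end{document}
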